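# No one encoder fits all dataset sizes: sharp limits for distributed closeness testing with large datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed closeness testing problem of Canonne and Singh (2026), a center holds $m$ samples from a distribution $q$ on $k$ symbols. Each of $n$ users holds one sample from $p$ and sends $\ell$ bits. The center must distinguish $p=q$ from $\mathrm{TV}(p,q)\ge\varepsilon$. The known protocol tunes the users' quantizers to $m$. We show that such tuning is necessary for optimality, and determine what is lost without it. Our results concern non-interactive protocols with unlimited shared randomness, as $k\to\infty$ with $m\gg k$.

First, for $2^\ell\ll k$ and $\sqrt k/\varepsilon^2\ll m\ll k/\varepsilon^2$, we find the optimal number of users up to a factor $1+o(1)$. Second, we fix $n$, put $N=(2^\ell-1)n$, and consider dataset sizes in a range $[m_1,m_2]$ with $\max(k,N/k)\ll m_1\le m_2\le n$ and $m_2\ll N$. We characterize the accuracies that one choice of quantizers can achieve simultaneously on this range. They obey a conservation law: efficiency, integrated against $d\ln m$, is at most $4+o(1)$. When $m_2/m_1\to\infty$, not knowing $m$ costs exactly a factor $(\frac14+o(1))\ln(m_2/m_1)$ in efficiency. This factor can reach $(\frac14-o(1))\ln(k/2^\ell)$.

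**Keywords:** distribution testing, communication constraints, closeness testing, sharp constants, adaptation, Fisher information

## 1. Introduction

A company installs a large number of cheap sensors, each reporting a few bits about one observation. Later it buys a dataset, and wants to use those reports to check that the dataset describes the same population. The sensors were programmed before anyone knew how large the dataset would be. One might expect this to be harmless, since the sensors never see the dataset and should simply be as informative as they can.

The protocol of Canonne and Singh (2026) suggests otherwise. It hashes the domain to a size that depends on the number $m$ of points in the dataset, and the center announces this size before any user speaks. Its authors observe that compressing as much as possible is not always best for their protocol, and conjecture that their tuned bounds are optimal. This leaves open whether the tuning belongs to the problem or only to their solution. We therefore ask:

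> How well can the users do when they know the size of the center's dataset? And how close can one set of quantizers come to this optimum for many dataset sizes at once?

**The formal setting.** Let $p,q$ be unknown distributions on $[k]$. An *encoder* $\mathcal W$ consists of a uniformly random shared seed $r$ of any finite length and, for each value of $r$, channels $W_1,\dots,W_n$ from $[k]$ to $\{0,1\}^\ell$, where $\ell\ge1$. User $i$ draws an independent sample from $p$ and passes it through $W_i$. A *decoder* sees the seed, the $n$ messages and $m$ independent samples from $q$, and accepts or rejects. Channels and decoders may use private randomness.

An encoder and a decoder form a *protocol*. Its two *error probabilities* are the largest probability of rejecting when $p=q$ and the largest probability of accepting when $\mathrm{TV}(p,q)\ge\varepsilon$. It is *valid* if both are at most $1/10$. We write $n^*(k,\ell,m,\varepsilon)$ for the least $n$ admitting a valid protocol.

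Throughout, $\Phi$ is the standard normal distribution function and
$$L=2^\ell,\qquad N=(L-1)n,\qquad K=k/\varepsilon^2,\qquad z=\Phi^{-1}(9/10).$$
Asymptotic statements hold along every sequence of parameters with $k\to\infty$ that satisfies their hypotheses, and $a\ll b$ means $a/b\to0$.

### 1.1. Our results

For $m\gtrsim k\vee\sqrt k/\varepsilon^2$, Canonne and Singh (2026) prove
$$n^*=O\left(\frac{k^2}{2^\ell m\varepsilon^4}\vee\frac{k}{2^{\ell/2}\varepsilon^2}\right).\tag{1}$$
The second term is the sample complexity of identity testing (Acharya et al., 2020a,b). Our first theorem gives the exact benchmark against which we will measure untuned encoders.

**Theorem 1 (Known dataset size).** *Suppose $L\ll k$ and $k\vee\sqrt k/\varepsilon^2\ll m\ll k/\varepsilon^2$. Let $n_0=zK/\sqrt{2(L-1)}$. Then*
$$n^*=(1+o(1))\cdot\begin{cases}\dfrac{2z^2k^2}{(2^\ell-1)\,m\,\varepsilon^4}&\text{if } m\le 2n_0,\\[3mm] \left(\dfrac1{n_0}-\dfrac1m\right)^{-1}&\text{if } m\ge2n_0.\end{cases}$$

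In particular, (1) has the right order in this regime.

Now fix the encoder and let $m$ vary. The *resolution* $\varepsilon(\mathcal W,m)$ is the infimum of the $\varepsilon\in(0,1]$ for which some decoder completes $\mathcal W$ to a valid protocol, or $\infty$ if there is none. The decoder may depend on $m$ and $\varepsilon$. The *efficiency* of $\mathcal W$ at $m$ is
$$\mathrm{eff}(\mathcal W,m)=\frac{2z^2k^2}{N\,m\,\varepsilon(\mathcal W,m)^4}.$$
This is the number of users that the first formula of Theorem 1 charges for the resolution achieved, divided by the number actually used.

Call a range of integers $[m_1,m_2]$ *admissible* if
$$k\vee\frac Nk\ll m_1\le m_2\le n\qquad\text{and}\qquad m_2\ll N.\tag{2}$$
For a measure $\mu$ on $(0,\infty)$, define
$$\Psi_\mu(m)=\int\frac{4\lambda m}{(\lambda+m)^2}\,\mu(d\lambda).$$
These functions describe everything an encoder can do on an admissible range.

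**Theorem 2 (All efficiency curves).** *For every $\eta\in(0,1)$ there is a constant $C$ such that, for admissible ranges and all large $k$, the following hold.*

*(a) For every encoder $\mathcal W$ with $n$ users there is a probability measure $\mu$ on $[m_1,m_2]$, not depending on $\eta$, such that*
$$\mathrm{eff}(\mathcal W,m)\le(1+\eta)\Psi_\mu(m)+Cm/N\quad\text{for all }m\in[m_1,m_2].$$

*(b) For every probability measure $\mu$ on $[m_1,m_2]$ there is an encoder $\mathcal W$ with $n$ users such that*
$$\mathrm{eff}(\mathcal W,m)\ge(1-\eta)\Psi_\mu(m)-Cm/N\quad\text{for all }m\in[m_1,m_2].$$

The best efficiency at any single $m$ in the range is thus $1+o(1)$, attained by a point mass at $m$. The next theorem shows that efficiency at one dataset size is paid for at the others.

**Theorem 3 (The price of an unknown dataset size).** *On admissible ranges the following hold.*

*(a) Every encoder satisfies*
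$$\sum_{m=m_1}^{m_2}\frac{\mathrm{eff}(\mathcal W,m)}m\le4+o(1).$$

*(b) The price $P=\inf_{\mathcal W}\max_{m_1\le m\le m_2}1/\mathrm{eff}(\mathcal W,m)$ satisfies*
$$(1-o(1))\,\frac14\ln\frac{m_2}{m_1}\ \le\ P\ \le\ (1+o(1))\left(1+\frac14\ln\frac{m_2}{m_1}\right).$$

*(c) If $\mathrm{eff}(\mathcal W,m_*)\ge1-o(1)$ for some $m_*$ in the range, then, uniformly over the range,*
$$\mathrm{eff}(\mathcal W,m)\le\frac{4mm_*}{(m+m_*)^2}+o(1).$$

For example, suppose $L\ll k$ and $N\ge k^2$, and put $\omega=\ln(k/L)$. The range from $\lceil\omega N/k\rceil$ to $\lfloor n/\omega\rfloor$ is admissible, and its price is
$$P=\left(\tfrac14+o(1)\right)\ln\frac{k}{2^\ell}.$$
More generally, there are admissible ranges with $P=\Theta(\log k)$ whenever $n\ge k^{1+c}$ and $L\le k^{1-c}$ for a fixed $c>0$. So no encoder attains the first term of (1) for all $m$ and $\varepsilon$ at once, even up to a constant factor and with the best decoder for each pair.

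**Possible extensions and future directions.** Both our upper and lower bounds use $m\gg k$. We make no claim about the constant or the price of adaptation for smaller datasets. Our lower bounds hold for every seed length, but we have not tried to shorten the seed of our algorithm. The error level $1/10$ enters only through $z$, and any fixed level below $1/2$ would do.

### 1.2. Overview of our techniques

The following intuition guides the proofs. An encoder has a Fisher information matrix whose eigenvalues $\lambda_j$ sum to at most $N$. In the $j$th eigendirection, the center sees $p$ with variance $1/\lambda_j$ and $q$ with variance $1/m$. It therefore sees $p-q$ with precision $\lambda_jm/(\lambda_j+m)$, and the power of a test should depend on the sum of the squared precisions.

Information spent on a direction with $\lambda_j\gg m$ is mostly lost in the noise of the dataset. Information spread over directions with $\lambda_j\ll m$ is mostly lost in the squaring. Each unit of information is thus useful on a window of bounded length in $\ln m$, which is the conservation law. We make this precise in three steps.

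1. **Splitting derivatives.** We give $q$ a smooth prior and let $p$ be a random perturbation of $q$. A derivative with respect to $p$ can then be charged to the messages or, after integration by parts, to the dataset. We divide it between the two according to the encoder's spectrum. Only the analysis depends on the seed; the hard instances do not.

2. **A differential inequality.** As the perturbation grows, the rejection probability changes at a rate given by its correlation with a quadratic form in independent scores. This form is close to Gaussian for every choice of channels. Integrating gives the exact Gaussian error bound, without approximating the whole experiment by a Gaussian one.

3. **Compression with the right constant.** For the upper bound we hash once and assign unequal numbers of users to the bins. We prove a weighted $\chi^2$ version of domain compression with constant $1-o(1)$. It allows arbitrary $q$, and shows that the spectra we need meet the lower bound.

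### 1.3. Related work

The closest work is Canonne and Singh (2026), which introduced the model, proved (1), and left lower bounds open. Centralized closeness testing was settled up to constants by Chan et al. (2014) and, for unequal sample sizes, by Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016). Andoni et al. (2019) study two parties holding $m$ samples each, and show that $\tilde\Theta(k^2/m^2)$ bits of communication are necessary and sufficient at constant distance. Canonne and Sun (2023) study two samples under different privacy constraints.

Sharp constants for unconstrained testing are developed by Ingster and Suslina (2003); see Gupta and Price (2022) and Kipnis (2026) for uniformity testing. We know of no earlier sharp constant for the present problem.

The nearest analogue of Theorem 3 is due to Szabó et al. (2023). They prove a logarithmic penalty, tight up to $\log\log$ factors, for adapting to unknown smoothness in distributed Gaussian signal detection. There the unknown parameter determines where the signal may lie. Here the domain and the metric are fixed, and the penalty comes from the amount of data at the decoder.

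Several ingredients are borrowed. Our information matrix is a version of that of Acharya et al. (2020a), and trace bounds on Fisher information were used for distributed estimation by Barnes et al. (2020). The sign perturbation follows Paninski (2008). Our derivative bound combines the integration by parts behind the van Trees inequality (Gill and Levit, 1995) with higher-order scores in the manner of Bhattacharyya (1946). Differential inequalities involving the Gaussian isoperimetric profile are familiar from Bakry and Ledoux (1996). Our encoder uses domain compression and the reporting scheme of distributed simulation (Acharya et al., 2020b,c), as Canonne and Singh do, together with sign sketches (Alon et al., 1999).

## 2. Preliminaries

We write $|v|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. The notation $a\lesssim b$ means $a=O(b)$, and $X=o_P(a)$ means $X/a\to0$ in probability.

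Let $\mathcal I=\Phi'\circ\Phi^{-1}$, extended by $\mathcal I(0)=\mathcal I(1)=0$. This function is concave. If $Z$ is standard normal and $f$ is a $[0,1]$-valued random variable, then
$$\mathbb E[fZ]\le\mathcal I(\mathbb Ef),\tag{3}$$
because for given $\mathbb Ef$ the left side is maximized by the indicator of an upper tail of $Z$.

### 2.1. The spectrum of an encoder

For a channel $W$ let $w_y=(W(y\mid x))_{x\in[k]}$, discarding outputs with $w_y=0$. Define
$$H(W)=\sum_y\frac{w_yw_y^\top}{\|w_y\|_1}-\frac{\mathbf 1\mathbf 1^\top}k.$$
The sum over $y$ is positive semidefinite and doubly stochastic, and has rank at most $L$. Hence $0\preceq H(W)\preceq I$ and $\operatorname{rank}H(W)\le L-1$.

For a fixed seed, the *spectrum* $\boldsymbol\lambda=(\lambda_j)$ of an encoder is the list of eigenvalues of $J=\sum_iH(W_i)$. It satisfies
$$0\le\lambda_j\le n,\qquad\sum_j\lambda_j\le N.\tag{4}$$
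Put
$$\gamma_m(\lambda)=\frac{\lambda m}{\lambda+m},\qquad G_m(\boldsymbol\lambda)=\Big(\sum_j\gamma_m(\lambda_j)^2\Big)^{1/2}.$$

### 2.2. Quadratic forms in independent vectors

Both bounds use the following lemma, proved in Appendix A.1.

**Lemma 4.** *Let $v_1,v_2,\dots$ be finitely many independent centered random vectors, and let $\Sigma=\sum_i\operatorname{Cov}(v_i)$. Suppose $|v_i|^2\le\omega$ for all $i$ and $\|\Sigma\|\le\omega$. Then $Q=\sum_{i\ne j}\langle v_i,v_j\rangle$ has standard deviation $\sigma\le\sqrt2\|\Sigma\|_F$. It can be coupled with a standard normal $Z$ so that*
$$\mathbb E|Q-\sigma Z|\lesssim\omega^{1/5}\|\Sigma\|_F^{4/5},$$
*with an absolute implied constant.*

## 3. The lower bound

The following theorem bounds the performance of each encoder in terms of its own spectrum.

**Theorem 5.** *Suppose $k\ll m\ll K$, with $n$ and $\ell$ arbitrary. For any protocol, let $\bar G^2=\mathbb E_r\,G_m(\boldsymbol\lambda)^2$. The sum of its two error probabilities is at least*
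$$2\Phi\big(-\sqrt2\,\bar G/K\big)-o(1).$$
*In particular, every valid protocol has $\bar G^2\ge(1-o(1))z^2K^2/2$.*

As a first consequence, suppose that for each seed the users employ at most $M$ distinct channels. Then $\operatorname{rank}J\le M(L-1)$, so $\bar G^2\le M(L-1)m^2$. In the regime of Theorem 5, validity therefore requires $m\ge(1-o(1))n_0/\sqrt M$, however many users there are.

The rest of this section proves the theorem. Its hypotheses imply $\varepsilon\to0$. Fix $\tau\in(0,1/4)$ and let $c=1/(1-3\tau)$. Implied constants in this section may depend on $\tau$.

**The hard instances.** For $\theta\in\mathbb R^{k-1}$ with $\|\theta\|_\infty\le\tau/\sqrt k$, define
$$p_\theta(x)=\frac{1-2\tau}k+\frac{\theta_x}{\sqrt k}\quad(x<k),\qquad p_\theta(k)=1-\sum_{x<k}p_\theta(x).$$
Then $p_\theta(k)\ge\tau$ and, for large $k$, every entry of $p_\theta$ is at least $1/(ck)$.

Let $w=\tau/(2\sqrt k)$. Draw $\xi\in\mathbb R^{k-1}$ with independent coordinates of density $\pi_1(u)\propto(1-u^2/w^2)_+^{13}$, and let $\pi$ be their joint density. Independently draw a uniform $\varsigma\in\{\pm1\}^{k-1}$. We use the instances
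$$q=p_\xi,\qquad p=p_{\xi+\sqrt t\,\varsigma},\qquad 0\le t\le t_*:=\frac{4\varepsilon^2k}{(k-1)^2}=\frac{4+o(1)}K.$$
They are well defined because $\sqrt{t_*}\le w$ for large $k$. At $t=0$ we have $p=q$, and at $t=t_*$ we have $\mathrm{TV}(p,q)\ge\varepsilon$.

Fix the seed until the last paragraph of the proof, and write $G=G_m(\boldsymbol\lambda)$. Let $f\in[0,1]$ be the decoder's rejection probability given its $n+m$ observations.

**Scores.** Regard each dataset point as the output of the identity channel. Define $E:\mathbb R^{k-1}\to\mathbb R^k$ by $Eu=(u,-\sum_xu_x)$. An observation $y$ has likelihood $\langle w_y,p_\theta\rangle$, which is affine in $\theta$. Its score
$$s=\frac{E^\top w_y}{\sqrt k\,\langle w_y,p_\theta\rangle}$$
has mean zero. Since $|E^\top w_y|\le\sum_{x<k}w_y(x)+\sqrt k\,w_y(k)$, we have $|s|\le c\sqrt k+1/\tau$.

For a user with channel $W$, the facts $p_\theta\ge1/(ck)$ and $Eu\perp\mathbf 1$ give
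$$\mathbb E\langle u,s\rangle^2=\sum_y\frac{\langle w_y,Eu\rangle^2}{k\langle w_y,p_\theta\rangle}\le c\,u^\top E^\top H(W)Eu.$$
The users' score covariances therefore sum to at most $c\tilde J$, where $\tilde J=E^\top JE$. For a dataset point, the same formula gives $\operatorname{Cov}(s)\preceq cI+\Pi/\tau$, where $\Pi$ projects onto the all-ones vector of $\mathbb R^{k-1}$.

Define
$$A=\tilde J(\tilde J+mI)^{-1},\qquad B=I-A,\qquad\Gamma=mA=B\tilde JB+mA^2.$$
The map $E$ is an isometry on the hyperplane $\sum_xu_x=0$. By Cauchy interlacing, the $(j+1)$st largest eigenvalue of $\tilde J$ is at most the $j$th largest eigenvalue of $J$. Since $\Gamma=\gamma_m(\tilde J)$,
$$\|\Gamma\|\le m,\qquad\|\Gamma\|_F\le G+m,\qquad A^2\preceq\Gamma/m.\tag{5}$$

Set $v_i=Bs_i$ for a user and $v_i=-As_i$ for a dataset point. Given $p$ and $q$, these vectors are independent and centered, and $|v_i|^2\lesssim k$. Their total covariance satisfies $\Sigma\preceq c\Gamma+(m/\tau)A\Pi A$. Consequently
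$$\Sigma\preceq(c+1/\tau)\Gamma,\qquad\|\Sigma\|_F\le cG+O(m).\tag{6}$$

**Derivatives of the rejection probability.** Let $F(\theta,\theta')=\mathbb Ef$ when $p=p_\theta$ and $q=p_{\theta'}$, and let $g(\delta)=\mathbb E_\xi F(\xi+\delta,\xi)$. Both functions are polynomials. Put
$$\Xi_d=\sum_{i_1,\dots,i_d\text{ distinct}}v_{i_1}\otimes\dots\otimes v_{i_d},\qquad\Xi_0=1.$$

**Lemma 6.** *Let $\|\delta\|_\infty\le w$ and $1\le d\le6$. For a symmetric $d$-tensor $T$, write $|T|_\Gamma^2=\langle T,\Gamma^{\otimes d}T\rangle$. With expectations taken under $p=p_{\xi+\delta}$ and $q=p_\xi$,*
$$\langle T,\nabla^dg(\delta)\rangle=\mathbb E\big[f\langle T,\Xi_d\rangle\big]+O\big(\sqrt{k/m}\,|T|_\Gamma\big),\qquad|\langle T,\nabla^dg(\delta)\rangle|\lesssim|T|_\Gamma.$$

*Proof.* Consider the commuting vectors of differential operators
$$\mathcal U=B\nabla_\theta-A\nabla_{\theta'},\qquad\mathcal V=\nabla_\theta+\nabla_{\theta'}.$$
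They satisfy $\nabla_\theta=\mathcal U+A\mathcal V$.

The joint likelihood is a product of affine factors. Applying $\mathcal U$ to the $i$th factor multiplies it by $v_i$, and applying $\mathcal U$ twice to one factor gives zero. Hence $\mathcal U^{\otimes j}F=\mathbb E[f\,\Xi_j\mid p,q]$.

On functions evaluated at $(\xi+\delta,\xi)$, the operator $\mathcal V$ is differentiation in $\xi$. The density $\pi$ is $C^6$ with compact support, so we may integrate by parts. With $R_j=(-1)^j\nabla^j\pi(\xi)/\pi(\xi)$, the binomial theorem gives
$$\langle T,\nabla^dg(\delta)\rangle=\sum_{j=0}^d\binom dj\,\mathbb E\big[f\,\langle T,\Xi_{d-j}\otimes A^{\otimes j}R_j\rangle\big].\tag{7}$$

We need two second-moment bounds for a symmetric $j$-tensor $T'$. First, terms of $\Xi_j$ with different index sets are orthogonal. Writing $\Sigma_i=\operatorname{Cov}(v_i)$, we get
$$\mathbb E\big[\langle T',\Xi_j\rangle^2\mid\xi\big]=j!\sum_{i_1,\dots,i_j\text{ distinct}}\langle T',(\Sigma_{i_1}\otimes\dots\otimes\Sigma_{i_j})T'\rangle\le j!\,\langle T',\Sigma^{\otimes j}T'\rangle.\tag{8}$$

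Second, an entry of $R_j$ is, up to sign, a product of factors $\pi_1^{(\alpha_x)}(\xi_x)/\pi_1(\xi_x)$ over distinct coordinates $x$, with $\alpha_x\ge1$ and $\sum_x\alpha_x=j$. These factors are independent and centered. Each has second moment $O(w^{-2\alpha_x})$, which is finite because $2(13-6)-13>-1$. Entries with different coordinate sets are therefore orthogonal, and each set belongs to at most $j^j$ entries. Thus
$$\mathbb E\langle T',R_j\rangle^2\lesssim k^j|T'|^2.\tag{9}$$

Apply (8) and (6) conditionally on $\xi$, then apply (9) to each slice of the resulting tensor, and finally use (5). This yields
$$\mathbb E\langle T,\Xi_{d-j}\otimes A^{\otimes j}R_j\rangle^2\lesssim k^j\big\langle T,\big(\Gamma^{\otimes(d-j)}\otimes(A^2)^{\otimes j}\big)T\big\rangle\le(k/m)^j|T|_\Gamma^2.$$
Both claims follow from (7) and Cauchy–Schwarz. ∎

**Interpolation.** Let $a(t)=\mathbb E_\varsigma\,g(\sqrt t\,\varsigma)$. For a smooth function $h$ of one variable,
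$$\frac1{2u}\int_{-u}^uh=\frac{h(u)+h(-u)}2-\frac{u^2}3\cdot\frac{h''(u)+h''(-u)}2+O\Big(u^4\sup_{[-u,u]}|h^{(4)}|\Big).$$
Indeed, the formula is exact for cubics, and Taylor's theorem bounds the remainder.

We have $a'(t)=\sum_x\mathbb E[\varsigma_x\partial_xg(\sqrt t\,\varsigma)]/(2\sqrt t)$. Average the $x$th term over $\varsigma_x$, and apply the formula with $u=\sqrt t$ to $\partial_x^2g$ as a function of coordinate $x$. We obtain
$$a'(t)=\frac12\,\mathbb E\sum_x\partial_x^2g-\frac t6\,\mathbb E\sum_x\partial_x^4g+O\Big(t^2\sum_x\sup_{\|\delta\|_\infty\le w}|\partial_x^6g(\delta)|\Big),\tag{10}$$
where the first two sums are evaluated at $\sqrt t\,\varsigma$.

Fix a constant $M$ and suppose for now that $G\le MK$, so that $\|\Gamma\|_F=O(K)$. Implied constants may now depend on $M$ as well. Lemma 6 with $T=\sum_xe_x^{\otimes4}$ and with $T=e_x^{\otimes6}$ gives
$$\Big|\sum_x\partial_x^4g\Big|\lesssim\Big(\sum_{x,x'}\Gamma_{xx'}^4\Big)^{1/2}\le m\|\Gamma\|_F,\qquad\sum_x\sup|\partial_x^6g|\lesssim\sum_x\Gamma_{xx}^3\le m\|\Gamma\|_F^2.$$
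Since $t=O(1/K)$, the last two terms of (10) are $O(m)$.

For the first term, take $T=I$. With $Q=\sum_{i\ne j}\langle v_i,v_j\rangle$, Lemma 6 gives
$$\sum_x\partial_x^2g=\mathbb E[fQ]+O\big(K\sqrt{k/m}\big).$$
Condition on $\xi$ and $\varsigma$, and apply Lemma 4 with $\omega=O(m)$, together with (3) and (6). Then average, using the concavity of $\mathcal I$. Substituting into (10), we find
$$a'(t)\le\frac{cG}{\sqrt2}\,\mathcal I(a(t))+\frac\eta{t_*},\qquad 0<\eta=O\big(\sqrt{k/m}+(m/K)^{1/5}\big)=o(1).\tag{11}$$

**Integration.** Put $\tilde a=(a+\sqrt\eta)/(1+2\sqrt\eta)$. Concavity gives
$$(1+2\sqrt\eta)\,\mathcal I(\tilde a)\ge\mathcal I(a)+2\sqrt\eta\,\mathcal I(1/2).$$
Hence, by (11),
$$\frac d{dt}\Phi^{-1}(\tilde a)=\frac{a'}{(1+2\sqrt\eta)\,\mathcal I(\tilde a)}\le\frac{cG}{\sqrt2}+O\Big(\frac{\sqrt\eta}{t_*}\Big).$$
Over $[0,t_*]$, the function $\Phi^{-1}(\tilde a)$ therefore increases by at most $\rho=2\sqrt2\,cG/K+o(1)$. Since $\Phi(x+\rho)-\Phi(x)\le2\Phi(\rho/2)-1$ for every $x$,
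$$a(t_*)-a(0)\le2\Phi\big(\sqrt2\,cG/K\big)-1+o(1).$$
This holds uniformly over seeds with $G\le MK$. For the other seeds it holds trivially once $2\Phi(-\sqrt2M)$ is added to the right side.

Finally, average over the seed. The instances do not depend on the seed, so the average of $a(0)+1-a(t_*)$ is at most the sum of the two error probabilities. The function $u\mapsto\Phi(\sqrt u)$ is concave, so this sum is at least
$$2\Phi\big(-\sqrt2\,c\,\bar G/K\big)-2\Phi(-\sqrt2M)-o(1).$$
Let $M\to\infty$ and $\tau\to0$, noting that $\sup_u|\Phi(cu)-\Phi(u)|\to0$ as $c\to1$. This proves Theorem 5. ∎

## 4. The matching algorithm

Let $D$ be a power of two, and let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_D)$ be integers satisfying (4). We use $n$ main users and $t\lceil n/t^2\rceil$ auxiliary users, where $t$ is an integer parameter. The auxiliary users deal with alternatives in which $p-q$ has large Euclidean norm.

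---
**Algorithm 1: Encoder**

*Input:* $\boldsymbol\lambda$ and $t$.

1. From the seed, draw independent uniformly random functions $h:[k]\to[D]$ and $\varsigma_1,\dots,\varsigma_t:[k]\to\{\pm1\}$.
2. Form a list containing $\lambda_1$ copies of bin 1, then $\lambda_2$ copies of bin 2, and so on. Deal it cyclically to the main users. By (4), each user receives at most $L-1$ bins, all distinct.
3. A main user with sample $x$ reports which of its bins equals $h(x)$, or reports "none".
4. The auxiliary users form $t$ equal groups. A user in group $j$ with sample $x$ sends $\varsigma_j(x)$.

---
**Algorithm 2: Decoder**

*Input:* the messages, the seed, the dataset and $\varepsilon$.

1. Set aside $m_0=\lceil\sqrt{km}\rceil$ dataset points as a pilot. Let $\hat q_b$ be $1/k$ plus the fraction of pilot points hashed to $b$. From now on, $m$ counts the remaining points. Put $\gamma_b=\gamma_m(\lambda_b)$, $G=G_m(\boldsymbol\lambda)$ and $\nu=n\wedge m$.
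2. Reject if, for some $j$, the mean message of group $j$ differs from the dataset mean of $\varsigma_j$ by more than $t^2/\sqrt\nu$.
3. Let $X_b$ count the reports of bin $b$, and let $Y_b$ count the dataset points hashed to $b$. Compute
$$\chi=\sum_{b:\lambda_b>0}\frac{\gamma_b^2}{\hat q_b}\left[\Big(\frac{X_b}{\lambda_b}-\frac{Y_b}m\Big)^2-\frac{X_b}{\lambda_b^2}-\frac{Y_b}{m^2}\right].$$
Reject if $\chi\ge2G^2/K$, and accept otherwise.

---

**Theorem 7.** *Suppose $D\ll k\ll m$, $t\to\infty$, $t^8\le K/m$ and $G_m(\boldsymbol\lambda)\gtrsim K$. Then each error probability of Algorithms 1 and 2 is at most*
$$\Phi\big(-\sqrt2\,G_m(\boldsymbol\lambda)/K\big)+o(1).$$

Let $p',q'$ be the images of $p,q$ under $h$, and put $\Delta_b=p'_b-q'_b$. The main ingredient is the following compression lemma, proved in Appendix A.2.

**Lemma 8.** *Suppose $D\ll k$ and $R\to\infty$. Let $w_1,\dots,w_D\ge0$ be fixed weights with $\sum_bw_b=1$ and $\max_bw_b=O(R^{-2})$. If $\mathrm{TV}(p,q)\ge\varepsilon$ and $|p-q|^2\le9R^{3/2}/K$, then with probability $1-o(1)$ over $h$,*
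$$\sum_bw_b\frac{\Delta_b^2}{q'_b+1/k}\ge\frac{4-o(1)}K.$$

*Proof of Theorem 7.* Since $k\ll m_0\ll m$, removing the pilot changes $m$ and $G$ by a factor $1-o(1)$. We use their new values. Put $R=K/\nu\ge t^8$ and $\delta=p-q$, and note that $k\ll m\ll G$.

**The auxiliary test.** Given $\varsigma_j$, the $j$th difference in Step 2 has mean $\langle\varsigma_j,\delta\rangle$ and variance at most $2t^2/\nu$. By Chebyshev's inequality, all $t$ differences are within $t^2/\sqrt\nu$ of their means with probability at least $1-2/t$. So Step 2 rejects with probability $o(1)$ when $p=q$.

By the Paley–Zygmund inequality, $\langle\varsigma_j,\delta\rangle^2\ge|\delta|^2/2$ with probability at least $1/12$, independently for each $j$. Hence Step 2 rejects with probability $1-o(1)$ whenever $|\delta|>3t^2/\sqrt\nu$. Under the alternative we may therefore assume
$$|\delta|^2\le9t^4/\nu\le9R^{3/2}/K.$$
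Lemma 8 then applies with $w_b=\gamma_b^2/G^2\le\nu^2/G^2=O(R^{-2})$.

**The pilot.** Fix $h$, and write $\bar q_b=q'_b+1/k$ and $\zeta_b=\bar q_b/\hat q_b-1$. The event $\hat q_b\ge\bar q_b/2$ contributes at most $4\operatorname{Var}(\hat q_b)/\bar q_b^2\le4k/m_0$ to $\mathbb E\zeta_b^2$. By a Chernoff bound, its complement contributes at most
$$(k\bar q_b)^2e^{-m_0\bar q_b/8}=O(k^2/m_0^2).$$
So $\mathbb E\zeta_b^2=o(1)$ uniformly in $b$ and $h$.

By Markov's inequality, with probability $1-o(1)$,
$$\sum_b\gamma_b^2\zeta_b^2=o(G^2),\qquad\Lambda:=\sum_b\frac{\gamma_b^2\Delta_b^2}{\hat q_b}\ge(1-o(1))\sum_b\frac{\gamma_b^2\Delta_b^2}{\bar q_b}.\tag{12}$$
Condition on a hash and pilot satisfying (12) and, under the alternative, the conclusion of Lemma 8. Then $\Lambda=0$ under the null, and $\Lambda\ge(4-o(1))G^2/K$ under the alternative.

**The statistic.** Give each main user and each dataset point a vector $V_i\in\mathbb R^D$. A user reporting $b$ gets $\gamma_be_b/(\lambda_b\sqrt{\hat q_b})$, and a user reporting "none" gets $0$. A dataset point hashed to $b$ gets $-\gamma_be_b/(m\sqrt{\hat q_b})$. These vectors are independent, $|V_i|^2\le k$, and $\chi=\sum_{i\ne j}\langle V_i,V_j\rangle$.

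Let $u_i=\mathbb EV_i$, $v_i=V_i-u_i$ and $u=\sum_iu_i$. Then $|u|^2=\Lambda$ and
$$\chi=\Lambda+\sum_{i\ne j}\langle v_i,v_j\rangle+2\sum_i\langle v_i,u-u_i\rangle-\sum_i|u_i|^2.\tag{13}$$

Each $V_i$ has at most one nonzero coordinate. Hence $\Sigma=\sum_i\operatorname{Cov}(v_i)\preceq\operatorname{diag}(d_b)$, where $d_b=0$ if $\lambda_b=0$, and otherwise
$$d_b=\frac{\gamma_b^2}{\hat q_b}\Big(\frac{p'_b}{\lambda_b}+\frac{q'_b}m\Big)=\frac{\gamma_bq'_b}{\hat q_b}+\frac{\gamma_b^2\Delta_b}{\lambda_b\hat q_b}\le\gamma_b+\gamma_b|\zeta_b|+\frac{\gamma_b|\Delta_b|}{\hat q_b}.$$
As vectors indexed by $b$, the last two terms have norms $o(G)$ and at most $\sqrt{k\Lambda}=o(G+\Lambda)$. Since $\gamma_b\le m=o(G)$,
$$\|\Sigma\|_F\le G+o(G+\Lambda),\qquad\|\Sigma\|\le\max_bd_b=o(G+\Lambda).$$

The last sum in (13) is at most $\sum_bd_b(p'_b+q'_b)\le2\max_bd_b=o(G+\Lambda)$. The linear term is centered, with variance
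$$O\Big(\|\Sigma\|\Big(\Lambda+\sum_i|u_i|^2\Big)\Big)=o\big((G+\Lambda)^2\big).$$
Lemma 4, with $\omega=4k\vee\|\Sigma\|$, now gives
$$\chi=\Lambda+\sigma Z+o_P(G+\Lambda)\qquad\text{for some }0\le\sigma\le\sqrt2\,G.$$

The threshold $2G^2/K$ is $\Omega(G)$. Under the null, $\Lambda=0$. Under the alternative, $\Lambda$ is at least $2-o(1)$ times the threshold, and the remainder is $o_P(\Lambda)$. In both cases the error probability is at most
$$\Phi\Big(-\frac{2G^2/K}{\sqrt2\,G}\Big)+o(1),$$
as claimed. ∎

Theorems 1–3 follow from Theorems 5 and 7 by optimizing over spectra. The details are in Appendices A.3–A.5.

## Appendix A. Deferred Proofs

### A.1. Proof of Lemma 4

Write $\Sigma_i=\operatorname{Cov}(v_i)$. Then $\sigma^2=2\sum_{i\ne j}\operatorname{tr}(\Sigma_i\Sigma_j)\le2\|\Sigma\|_F^2$. We may assume $\sigma>0$.

We use the following theorem of Heyde and Brown (1970). Let $(X_i)$ be martingale differences with finite fourth moments, let $V$ be the sum of their conditional variances, and let $s^2=\mathbb EV>0$. Then
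$$\sup_x\Big|\Pr\Big[\sum_iX_i\le sx\Big]-\Phi(x)\Big|\lesssim\left(\frac{\sum_i\mathbb EX_i^4+\operatorname{Var}V}{s^4}\right)^{1/5}.$$

Take $S_i=\sum_{j\le i}v_j$ and $X_i=\langle v_i,S_{i-1}\rangle$, so that $Q=2\sum_iX_i$. Given $v_i$, the variable $X_i$ is a sum of independent centered terms bounded by $\omega$. Their total variance is at most $v_i^\top\Sigma v_i\le\omega^2$. Hence
$$\sum_i\mathbb EX_i^4\le4\omega^2\sum_i\mathbb E\,v_i^\top\Sigma v_i=4\omega^2\|\Sigma\|_F^2.$$

With $M_j=\sum_{i>j}\Sigma_i\preceq\Sigma$, we have
$$V=\sum_iS_{i-1}^\top\Sigma_iS_{i-1}=\sum_jv_j^\top M_jv_j+2\sum_jS_{j-1}^\top M_jv_j.$$
The first sum on the right has independent terms, and variance at most $\sum_j\mathbb E(v_j^\top\Sigma v_j)^2\le\omega^2\|\Sigma\|_F^2$. The second has orthogonal terms, and second moment
$$\sum_j\operatorname{tr}\big(\Sigma_jM_j\operatorname{Cov}(S_{j-1})M_j\big)\le\omega^2\sum_j\operatorname{tr}(\Sigma_jM_j)\le\omega^2\|\Sigma\|_F^2.$$

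The distribution function of $Q/\sigma$ is therefore within $\kappa=O\big((\omega^2\|\Sigma\|_F^2/\sigma^4)^{1/5}\big)$ of $\Phi$. By Chebyshev's inequality, the two also differ by at most $x^{-2}$ at $x$. The quantile coupling gives
$$\mathbb E|Q-\sigma Z|\le\sigma\int_{\mathbb R}(\kappa\wedge x^{-2})\,dx=4\sigma\sqrt\kappa\lesssim\sigma^{3/5}\omega^{1/5}\|\Sigma\|_F^{1/5}.$$
The bound on $\sigma$ finishes the proof. ∎

### A.2. Proof of Lemma 8

Put $\delta=p-q$. Note that $1/D\le\max_bw_b=o(1)$ and $\sum_bw_b^2=O(R^{-2})$.

**Removing heavy symbols.** Let $\mathcal H=\{x:q_x>R^{7/4}/D\}$, and call the other symbols light. Then $|\mathcal H|\le DR^{-7/4}$, so
$$\Big(\sum_{x\in\mathcal H}|\delta_x|\Big)^2\le|\mathcal H|\,|\delta|^2\le9R^{-1/4}\frac Dk\,\varepsilon^2=o(\varepsilon^2).$$
The bins hit by $\mathcal H$ have expected total weight at most $|\mathcal H|/D=o(1)$. With probability $1-o(1)$, their total weight is therefore $o(1)$.

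Condition on such a value of $h$ on $\mathcal H$, and reset the weights of those bins to zero. This can only decrease the sum in the lemma. Now $\sum_bw_b=1-o(1)$, and bins of positive weight contain only light symbols. All sums over symbols below run over light symbols, which are still hashed independently.

**A test vector.** Let $s_x$ be $\operatorname{sign}(\delta_x)$ minus the average of these signs over the light symbols. Since the entries of $\delta$ sum to zero over $[k]$,
$$\sum_xs_x=0,\qquad|s_x|\le2,\qquad\sum_xs_x^2\le k,\qquad\sum_xs_x\delta_x\ge(2-o(1))\varepsilon.$$
Define $S_b=\sum_{h(x)=b}s_x$ and
$$U_1=\sum_bw_bS_b\Delta_b,\qquad U_2=\sum_bw_bS_b^2q'_b,\qquad U_3=\frac1k\sum_bw_bS_b^2.$$
By Cauchy–Schwarz, the sum in the lemma is at least $U_1^2/(U_2+U_3)$ whenever $U_1\ne0$. It therefore suffices to show
$$U_1\ge(2-o_P(1))\frac\varepsilon D,\qquad U_2+U_3\le(1+o_P(1))\frac k{D^2}.\tag{14}$$

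**Means.** We have $S_b=\sum_xs_x(\mathbf 1\{h(x)=b\}-1/D)$. Expanding in these independent centered indicators gives
$$\mathbb EU_1=\frac1D\Big(1-\frac1D\Big)\sum_bw_b\sum_xs_x\delta_x\ge(2-o(1))\frac\varepsilon D,$$
$$\mathbb EU_2\le\frac k{D^2}+\frac4D,\qquad\mathbb EU_3\le\frac1D.$$
As $1/D\ll k/D^2$, Markov's inequality gives $U_3=o_P(k/D^2)$.

**Variances.** The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{Var}U\le\sum_x\mathbb E(U-U^{(x)})^2$ whenever each $U^{(x)}$ is a function of the hash values other than $h(x)$. We take $U^{(x)}$ to be $U$ computed with symbol $x$ deleted.

Let $S,\Delta,q'$ be the sums of $s,\delta,q$ over the other light symbols in the bin of $x$. Their joint law does not depend on $h(x)$. The variable $S$ is a sum of independent bounded terms, with mean $-s_x/D$ and variance at most $k/D$. Thus
$$\mathbb ES^2\lesssim k/D,\qquad\mathbb ES^4\lesssim k^2/D^2.$$
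The first bound remains true conditionally on one or two specified symbols lying in the bin. Expanding $q'^2$ over pairs of symbols therefore gives
$$\mathbb E[(S^2+1)q'^2]\lesssim\frac kD\,\mathbb Eq'^2\lesssim\frac{kR^{7/4}}{D^3},$$
where we used $\sum_xq_x^2\le R^{7/4}/D$. Also, because $\delta$ sums to zero over $[k]$,
$$\mathbb E\Delta^2\le\frac{|\delta|^2}D+\frac{(|\mathcal H|+1)|\delta|^2}{D^2}\lesssim\frac{|\delta|^2}D.$$

The increments are
$$U_1-U_1^{(x)}=w_{h(x)}\big[(S+s_x)\delta_x+s_x\Delta\big],$$
$$U_2-U_2^{(x)}=w_{h(x)}\big[(S+s_x)^2q_x+(2Ss_x+s_x^2)q'\big].$$
Since $\mathbb Ew_{h(x)}^2=O(1/(DR^2))$, we obtain
$$\operatorname{Var}U_1\lesssim\frac1{DR^2}\sum_x\Big(\frac{k\delta_x^2}D+\frac{|\delta|^2}D\Big)\lesssim R^{-1/2}\frac{\varepsilon^2}{D^2},$$
$$\operatorname{Var}U_2\lesssim\frac1{DR^2}\sum_x\Big(\frac{k^2q_x^2}{D^2}+\frac{kR^{7/4}}{D^3}\Big)\lesssim R^{-1/4}\frac{k^2}{D^4}.$$
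Chebyshev's inequality now gives (14). ∎

### A.3. Proof of Theorem 1

The ratio $\gamma_m(\lambda)^2/\lambda$ increases up to $\lambda=m$ and decreases afterwards. With $\nu=n\wedge m$, the constraints (4) therefore imply
$$G_m(\boldsymbol\lambda)^2\le\frac N\nu\gamma_m(\nu)^2=(L-1)\psi(n),\qquad\psi(n)=\begin{cases}\big(\frac{nm}{n+m}\big)^2&\text{if }n\le m,\\ \frac{nm}4&\text{if }n\ge m.\end{cases}$$
Here $\psi(n)/n$ is nondecreasing and $\psi(n)/n^2$ is nonincreasing. The expression in Theorem 1 is the solution $\bar n$ of $\psi(\bar n)=n_0^2$, that is, of $(L-1)\psi(\bar n)=z^2K^2/2$. Note that $\bar n\ge n_0\to\infty$. Fix $\eta\in(0,1)$.

**Lower bound.** If $n\le(1-\eta)\bar n$, then $\bar G^2\le(1-\eta)z^2K^2/2$. By Theorem 5, no protocol is valid for large $k$.

**Upper bound.** Take $n=\lceil(1+\eta)\bar n\rceil$ main users. Give $d=\lfloor N/\nu\rfloor$ bins the value $\lambda_b=\nu$, and pad with zeros up to the next power of two $D$.

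We have $N/\nu\ge(L-1)\psi(n)/m^2\gtrsim K^2/m^2\to\infty$. Rounding is thus negligible, and
$$G_m(\boldsymbol\lambda)^2\ge(1+\eta-o(1))\,z^2K^2/2.$$
If $\nu=n$, then $d=L-1\ll k$. If $\nu=m$, then $d\le4(L-1)\psi(n)/m^2\lesssim K^2/m^2\ll k$. So $D\ll k$ in both cases.

Choose $t\to\infty$ with $t^8\le K/m$ and $t^2\le n$. By Theorem 7 the protocol is valid for large $k$. It has at most $2n/t=o(n)$ auxiliary users. Since $\eta$ was arbitrary, the theorem follows. ∎

### A.4. Proof of Theorem 2

Theorems 5 and 7 hold along all sequences satisfying their hypotheses. They therefore have the following uniform forms, for each fixed $\eta>0$; otherwise a sequence of counterexamples would contradict them.

- **(L)** There is $C_0$ such that, if $k$, $m/k$ and $K/m$ are all at least $C_0$, every valid protocol satisfies $z^2K^2/2\le(1+\eta)\bar G^2$.
- **(U)** For every sufficiently large constant $t$, Algorithms 1 and 2 are valid whenever $k$, $m/k$ and $k/D$ are at least $t$, $K/m\ge t^8$, and $G_m(\boldsymbol\lambda)^2\ge(1+\eta)z^2K^2/2$.

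**Part (a).** Let $\mu_0$ be the average over the seed of the measure placing mass $\lambda_j/N$ at each positive eigenvalue $\lambda_j$. By (4) its total mass is at most 1, and by definition
$$\bar G^2=\frac{Nm}4\,\Psi_{\mu_0}(m).$$
Move any mass outside $[m_1,m_2]$ to the nearest endpoint, and add mass to obtain a probability measure $\mu$ on $[m_1,m_2]$. Neither operation decreases $\Psi$ on the range.

Suppose some decoder is valid at $(m,\varepsilon)$. If $K/m\ge C_0$, then (L) gives
$$\frac{2z^2K^2}{Nm}\le(1+\eta)\Psi_\mu(m).$$
Otherwise the left side is at most $2z^2C_0^2m/N$. Taking the supremum over such $\varepsilon$ proves (a).

**Part (b).** Fix $t$ as in (U), large enough that $(1-3/t)^2/(1+\eta)\ge1-\eta$. Use $n'=n-t\lceil n/t^2\rceil$ main users, which leaves enough auxiliary users. For large $k$ we have $n'/n\ge1-2/t$.

The measure $N\mu(d\lambda)/\lambda$ has total mass $M\le N/m_1\ll k$. Let $\lambda^*:(0,M]\to[m_1,m_2]$ be a nonincreasing function that pushes Lebesgue measure forward to it. For every nonnegative nondecreasing function $\phi$,
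$$\int_0^M\phi(\lambda^*(u))\,du-\phi(m_2)\ \le\ \sum_{b=1}^{\lfloor M\rfloor}\phi(\lambda^*(b))\ \le\ \int_0^M\phi(\lambda^*(u))\,du.\tag{15}$$

Set $\lambda_b=\lfloor(n'/n)\lambda^*(b)\rfloor$ for $b\le M$, and pad with zeros up to a power of two $D\ll k$. Since $m_2\le n$, we have $\lambda_b\le n'$. Taking $\phi(\lambda)=\lambda$ in (15) gives $\sum_b\lambda_b\le n'(L-1)$. Algorithm 1 therefore defines an encoder $\mathcal W$, which does not depend on $m$.

For large $k$ we have $\lambda_b\ge(1-3/t)\lambda^*(b)$. Also $\gamma_m(\alpha\lambda)\ge\alpha\gamma_m(\lambda)$ for $0\le\alpha\le1$. Taking $\phi=\gamma_m^2$ in (15) gives, for every $m$ in the range,
$$G_m(\boldsymbol\lambda)^2\ge(1-3/t)^2\Big(\frac{Nm}4\Psi_\mu(m)-m^2\Big).$$
Given $m$, define $K$ by $(1+\eta)z^2K^2/2=G_m(\boldsymbol\lambda)^2$. Then
$$\frac{2z^2K^2}{Nm}\ge(1-\eta)\Psi_\mu(m)-\frac{4m}N.$$

If $K/m\ge t^8$, then (U) gives a valid decoder at $\varepsilon=\sqrt{k/K}$, so the left side is at most $\mathrm{eff}(\mathcal W,m)$. Otherwise the left side is at most $2z^2t^{16}m/N$. As efficiency is nonnegative, (b) holds in both cases with $C=4+2z^2t^{16}$. ∎

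### A.5. Proof of Theorem 3

**Part (a).** For every $\lambda>0$,
$$\sum_{m\ge1}\frac1m\cdot\frac{4\lambda m}{(\lambda+m)^2}\le\int_0^\infty\frac{4\lambda}{(\lambda+u)^2}\,du=4.$$
By Theorem 2(a), the sum in question is at most $4(1+\eta)+Cm_2/N$. Now use $m_2\ll N$ and let $\eta\to0$.

**Part (b).** Put $T=\ln(m_2/m_1)$. The lower bound follows from (a), since $\sum_{m=m_1}^{m_2}1/m\ge T$.

For the upper bound, let $\mu_1$ have density $1/\lambda$ on $[m_1,m_2]$ and an atom of mass 2 at each endpoint. Its total mass is $T+4$. For $m$ in the range,
$$\Psi_{\mu_1}(m)=4-\frac{4m_1}{m+m_1}-\frac{4m}{m+m_2}+\frac{8mm_1}{(m+m_1)^2}+\frac{8mm_2}{(m+m_2)^2}\ge4,$$
because $2m\ge m+m_1$ and $2m_2\ge m+m_2$.

Let $\mu$ be $(1-\eta)\mu_1/(T+4)$ plus an atom of mass $\eta$ at $m_2$. Then
$$\Psi_\mu(m)\ge(1-\eta)\frac4{T+4}+\eta\,\frac m{m_2}.$$
Since $m_2\ll N$, the last term absorbs the error $Cm/N$ in Theorem 2(b). The resulting encoder has efficiency at least $4(1-\eta)^2/(T+4)$ throughout the range. Let $\eta\to0$.

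**Part (c).** Theorem 2(a) gives a probability measure $\mu$ with $\mathrm{eff}(\mathcal W,m)\le\Psi_\mu(m)+o(1)$ uniformly on the range. In particular, $\Psi_\mu(m_*)\to1$. Now
$$\frac{4\lambda m}{(\lambda+m)^2}=\operatorname{sech}^2\Big(\frac12\ln\frac\lambda m\Big),$$
so $\ln(\lambda/m_*)\to0$ in probability under $\mu$. The function $\operatorname{sech}^2$ is bounded and Lipschitz. Hence $\Psi_\mu(m)=4mm_*/(m+m_*)^2+o(1)$ uniformly in $m$, which proves (c). ∎
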